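# Multi-period Proactive Resource Request for Disaster Response: A Sharp Capacity Threshold for Short Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local relief agency must request resources before it knows what will be needed. Zhang et al. (2023) optimize one such request using a forecast that extends to the next delivery, and leave the multi-period problem open. We determine how much transportation capacity an agency with these one-period forecasts needs to match the optimal multi-period policy, which knows the law of the whole demand process. Let there be $K$ resource types, and let the optimal policy have capacity $W$ per period and storage $vW$. For fixed $v$, the answer is $(1+o(1))W\log_2K$. Above this threshold, an explicit policy has no larger expected deprivation cost than the optimum, for every demand process and all convex deprivation functions. Forecast errors add only their single-period regret. For arbitrary nondecreasing deprivation functions, the policy is within a constant factor. Below the threshold, no policy is within any constant factor, even with exponential costs and perfect forecasts for any fixed number of periods. For general $v$, the required multiple of $W$ is $\Theta(\min\{K,\log K+v\})$. Repeating the optimal single-period request needs a multiple of at least $K$, even when $v=0$.

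## 1. Introduction

After a disaster, demand for relief resources arrives in bursts and changes quickly. All resources compete for the same limited transportation, and the suffering caused by a delay grows at a different rate for each of them. A local agency must decide, delivery after delivery, which needs to meet and which to postpone.

Zhang et al. (2023) formulate one such decision as the proactive resource request (PRR) problem. They forecast the demand that will arrive before the next delivery and fill that delivery so as to maximize the expected reduction in deprivation cost. The method is then repeated in a rolling horizon, and they name planning over longer horizons as future work. The cost that matters, however, is that of the whole response. An optimal policy for this cost may depend on demand many periods ahead, which is hard to learn from the first days of a single disaster.

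We therefore ask whether a forecast that ends at the next delivery can be enough. We measure its inadequacy by the transportation capacity needed to make up for it, and obtain three results.

1. **A logarithmic multiple suffices.** With $(1+o(1))\log_2K$ times the capacity, one-period forecasts match the optimal multi-period policy with bounded storage. This holds for arbitrarily correlated, non-stationary demand and all convex deprivation functions (Theorem 1).
2. **The multiple is sharp, including its leading constant.** With $(1-\varepsilon)\log_2K$ times the capacity and $K$ large, the cost ratio is unbounded (Theorem 2). We also determine the order of the multiple for every storage level (Corollary 1).
3. **The rolling horizon needs exponentially more.** It has an unbounded cost ratio at every multiple below $K$, even with perfect one-period forecasts (Theorem 3).

## 2. Related Work

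### 2.1. Resource Management for Disaster Response

Holguín-Veras et al. (2013) introduce deprivation cost as an objective for relief operations. Zhang et al. (2023) use its exponential form with a different exponent for each resource type, and their guarantees concern a single request. Multi-period relief models have been approached through rolling lookahead (Chang et al. 2020), multistage stochastic programming (Siddig and Song 2022), and anticipatory allocation (van Steenbergen et al. 2023). These studies evaluate policies numerically under specified demand models.

### 2.2. Inventory Control Models

Levi et al. (2008) give a 2-approximation for a single capacitated item with correlated demand and linear costs. It uses forecasts over the remaining horizon. Cetin et al. (2025) and Zhang and Jaillet (2025) treat general correlations by nested simulation, with additive error proportional to the horizon. Van Mieghem (1995) shows that serving the largest marginal delay cost first is asymptotically optimal in heavy traffic. Under perfect forecasts, the single-period PRR method is a rule of this kind.

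### 2.3. Online Scheduling with General Costs

Comparing an online policy with an optimum of smaller capacity is due to Kalyanasundaram and Pruhs (2000). Our backlog problem is an online version of the general scheduling problem of Bansal and Pruhs (2014). Im et al. (2014) show that speed $2+\varepsilon$ gives a constant ratio when all jobs share one cost function up to weights. They also show that no constant speed suffices when each job has its own function. Chrobak et al. (2003) prove a related impossibility for firm deadlines. Positive results for job-dependent costs assume concavity (Angelopoulos et al. 2019) or use a speed that depends on the curvature of the functions (Etesami 2022).

We use several known ideas. Our budgets grow as in the offline local-ratio and primal-dual algorithms of Bar-Noy et al. (2001) and Cheung et al. (2017). They are shared through the covering argument behind the Hardy–Littlewood maximal inequality. Making requests wait before they become eligible appears in Chekuri et al. (2009), who also show that a greedy rule for maximum weighted delay fails at every constant speed. Theorem 3 is a quantitative counterpart of that failure. Theorem 2 uses the rapidly increasing costs of the impossibility results above.

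The literature leaves two gaps. First, we know of no guarantee for the multi-period PRR problem. Second, for $K$ job types with unrestricted costs, we know of no sufficient speed below order $K$, which is obtained by giving each type its own machine. We close both gaps.

## 3. Problem Formulation

Time is measured in lead times. For $t=1,2,\dots$, request $t$ is placed at time $t-1$ and delivered at time $t$. There are $K\ge2$ resource types. Type $k$ has unit size $w_k\in(0,W]$ and a nondecreasing deprivation function $f_k:[0,\infty)\to[0,\infty)$. After rescaling, the exponential functions of Zhang et al. (2023) are $f_k(x)=e^{c_kx}-1$.

Demands are split into units. Unit $j$ has type $k(j)$, size $w_j=w_{k(j)}$, and arrival time $a_j\in(0,H]$, where $H$ is an integer. We write $w(A)$ for the total size of a set $A$ of units. The number of units is bounded and demand is unaffected by requests. Otherwise the demand process is arbitrary. Let $\mathcal F_t$ be the information available at time $t$, including all arrivals so far.

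The agency starts without stock. At each integer time it receives a delivery, serves demand from stock, may discard what remains, and places the next request. Every unit must eventually be served. Serving $j$ at the integer time $u_j\ge a_j$ costs $f_{k(j)}(u_j-a_j)$.

Let $\mathrm{OPT}$ be the infimum of expected total cost over non-anticipating policies whose requests have size at most $W$ and which carry stock of size at most $V=vW$ between deliveries. These policies may use the full law of demand. For deterministic demand, $\mathrm{OPT}$ is the optimum in hindsight.

An *$h$-forecast policy* knows the parameters and may randomize. Its request $t$ depends only on the history up to time $t-1$ and on the conditional law of the arrivals in $(t-1,t-1+h]$. We do not restrict its storage, although our main policy uses none.

**Definition 1 (Capacity Multiple).** The multiple $s^*(K,v)$ is the infimum of all $s$ with the following property. For all $W$, $H$, sizes, and convex deprivation functions, some 1-forecast policy with requests of size at most $sW$ has expected cost at most $\mathrm{OPT}$ under every demand process.

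The next example shows why storage must enter the answer.

**Example 1.** Let $v$ and $W$ be integers, $w_k=1$, and $f_k(x)=e^x-1$. In scenario $k$, exactly $(v+1)W$ units of type $k$ arrive at time $v+1$. Each scenario has $\mathrm{OPT}=0$. A 1-forecast policy cannot distinguish the scenarios during its first $v$ requests, so some type receives at most $svW/K$ units from them in expectation. Zero cost thus requires $sv/K+s\ge v+1$, and
$$s^*(K,v)\ge\frac{K(v+1)}{K+v}\ge\tfrac12\min\{K,v+1\}.\tag{1}$$

## 4. Solution Method

Our policy divides each request into three lanes. A *forecast lane* anticipates new demand. A *deadline lane* and a *deprivation lane* serve the units that the forecast lane missed. Throughout this section, $v<\infty$ and
$$0<\varepsilon\le1,\qquad\sigma=1+\varepsilon,\qquad\Gamma=(\sigma/\varepsilon)^2,\qquad U=W+V.$$

### 4.1. Separating Future Demand from the Backlog

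Let $r_j=\lceil a_j\rceil+1$, the index of the first request placed once $j$ has been observed. Define the truncated cost $\bar f_j(u)=f_{k(j)}(\min\{u,r_j\}-a_j)$.

For $x\in\mathbb Z_+^K$, let $M_t(x)$ be the least total truncated cost of the units arriving in $(t-1,t]$ when at most $x_k$ of those of type $k$ are served at time $t$. The forecast lane addresses the problem
$$M_t^*=\min\Big\{E[M_t(x)\mid\mathcal F_{t-1}]:\ \sum_kw_kx_k\le U,\ x\in\mathbb Z_+^K\Big\}.\tag{2}$$
This is the single-period PRR problem with capacity $U$, no backlog, and missed demand met one delivery later. The lane requests a feasible vector $x^t$, serves the new units so as to attain $M_t(x^t)$, and discards the surplus. Any forecaster and solver may be used. We record their errors by
$$\mathcal R=\sum_{t=1}^HE[M_t(x^t)-M_t^*].$$
Solving (2) exactly under the true one-period law gives $\mathcal R=0$.

The units missed by this lane form the *backlog*. We say that backlog unit $j$ is *released* at step $r_j$. Set $g_j(u)=0$ for integers $u\le r_j$. For $u>r_j$ we use one of two definitions:
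$$g_j(u)=\begin{cases}f_{k(j)}(u-a_j)&\text{(general case)},\\ f_{k(j)}(u-a_j)-f_{k(j)}(r_j-a_j)&\text{(convex case)}.\end{cases}$$
Order the backlog units of each type by arrival time, breaking ties arbitrarily, and denote this order by $\preceq$. In both cases $g_j$ is nondecreasing, and
$$i\preceq j\quad\Longrightarrow\quad r_i\le r_j\ \text{ and }\ g_i\ge g_j.\tag{3}$$
In the convex case this follows by summing the increments of $f_k$, and $g_j$ is convex on $\mathbb Z$.

Fix a demand path and any policy admissible in the definition of $\mathrm{OPT}$. Let $u_j^*$ be its service times, and let $G^*=\sum_jg_j(u_j^*)$, summed over our backlog. Units with $r_j\ge a$ and $u_j^*\le b$ are served from deliveries $a-1,\dots,b$ and from carried stock of size at most $V$. Hence, for integers $a\le b$,
$$w\{j:r_j\ge a,\ u_j^*\le b\}\le W(b-a+1)+U.\tag{4}$$
Sections 4.2 and 4.3 concern only backlog units, and their bounds hold on every demand path.

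### 4.2. Budgets and Deadlines

Each unit has a cost budget $\alpha_j$, initially zero. A budget $z$ allows unit $j$ to wait until
$$D_j(z)=\sup\{u\in\mathbb Z:g_j(u)\le z\}\in[r_j,\infty].$$
Call $[r_j,D_j(\alpha_j)]$ its *window*. Let $S(a,b)$ be the set of released units, served or not, whose windows lie in $[a,b]$. At each step we repeat the following operation as long as it applies.

> **Raise.** If $w(S(a,b))>\sigma\big(W(b-a+1)+U\big)$ for some integers $a\le b$, add $w_j\Delta$ to $\alpha_j$ for every $j\in S(a,b)$, where $\Delta=\min_{j\in S(a,b)}(g_j(b+1)-\alpha_j)/w_j>0$.

With $n$ units, a raise requires $b-a+1<n$, and it lengthens a window that is shorter than $n$. There are therefore at most $n^2$ raises in total. A superscript $t$ denotes a value after the raises of step $t$. Values without a superscript will denote final values.

**Lemma 1.** *(i) At any step, the released units whose windows lie in a real interval of length $x$ have total size at most $\sigma(Wx+2U)$. (ii) $\sum_j\alpha_j\le(\sigma/\varepsilon)G^*$.*

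*Proof.* The interval contains at most $x+1$ integers and $W\le U$, so (i) follows from the stopping rule.

For (ii), call an increment of $\alpha_j$ *paid* if $u_j^*>b$ in that raise. By (4), paid increments make up at least a fraction $1-1/\sigma=\varepsilon/\sigma$ of each raise. Just after a paid increment, $\alpha_j\le g_j(b+1)\le g_j(u_j^*)$. Thus the paid increments of $j$ sum to at most $g_j(u_j^*)$. ∎

We next let later units share the budgets of earlier units of the same type. A *block ending at $j$* is a set $\{l:i\preceq l\preceq j\}$ with $i\preceq j$. Let $\beta_j^t$ be the largest $z$ such that, in some block ending at $j$, at least a fraction $\varepsilon/\sigma$ of the units have $\alpha_l^t\ge z$. Then $\beta_j^t\ge\alpha_j^t$, and $\beta_j^t$ is nondecreasing in $t$. The *deadline* of $j$ is $d_j^t=D_j(\beta_j^t)$.

**Lemma 2.** *(i) In every block ending at $j$, at least a fraction $1/\sigma$ of the units $l$ satisfy $D_l(\alpha_l^t)\le d_j^t$. (ii) $\sum_j\beta_j\le\Gamma G^*$.*

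*Proof.* By maximality of $\beta_j^t$, less than a fraction $\varepsilon/\sigma$ of the block has $\alpha_l^t>\beta_j^t$. Each other unit satisfies $D_l(\alpha_l^t)\le D_j(\beta_j^t)$ by (3).

For (ii), fix a type and $z>0$. Take the last unit with $\beta_j\ge z$ and a block witnessing this. Repeat among the units preceding that block. The resulting blocks are disjoint and cover all units with $\beta_j\ge z$. Hence
$$\#\{j:\beta_j\ge z\}\le(\sigma/\varepsilon)\,\#\{j:\alpha_j\ge z\}.$$
Integrate over $z$, sum over types, and apply Lemma 1(ii). ∎

### 4.3. Loading the Backlog

We aim to serve each unit somewhat before its deadline, at the *target*
$$\theta_j^t=r_j+\lfloor(d_j^t-r_j)/\sigma\rfloor.$$
The target is infinite if the deadline is. Targets are nondecreasing in $t$, and
$$D_j(\alpha_j^t)\le d_j^t\le r_j+\sigma(\theta_j^t-r_j+1).\tag{5}$$
A released unit is *urgent* at step $t$ if $\theta_j^t-t\le\varepsilon(t-r_j)$. By (5), an urgent unit satisfies
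$$d_j^t\le r_j+\sigma^2(t-r_j+1).\tag{6}$$

Set
$$Z=\sigma^4W(\log_2K+2)+\sigma^2(3W/\varepsilon+4U).$$
Set $Y=0$ in the general case and $Y=4\sigma\Gamma(18\Gamma W/\varepsilon+2U)$ in the convex case. A released unit is *waiting* until it is loaded, and a unit loaded at step $t$ is served at time $t$.

**Algorithm 1 (Request $t$).**

1. *Forecast lane.* Request $x^t$.
2. Release the backlog units with $r_j=t$, perform all raises, and update the targets.
3. *Deadline lane.* Load urgent waiting units in increasing order of $\theta_j^t$, until their total size exceeds $Z$ or none remains.
4. *Deprivation lane.* Load other waiting units in decreasing order of $g_j(t+1)/w_j$, until their total size exceeds $Y$ or none remains.

The request has size at most $U+Z+Y+2W$. Line 4 loads a unit whenever one is waiting, so all units are eventually served.

The windows fit the capacity at every single step, but they keep growing. Units that were urgent at different steps need not fit together. The following lemma limits this effect and is the source of the logarithm.

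**Lemma 3.** *Let $I$ consist of $\ell$ consecutive steps. The set $A$ of units that are released in $I$ and are urgent at some step of $I$ satisfies*
$$w(A)\le\ell\big(\sigma^4W(\log_2K+2)+2\sigma^2U\big).$$

*Proof.* For each type $k$ present in $A$, let $j$ be its last unit in $A$, and let $t_k\in I$ be a step at which $j$ is urgent. Consider the block from the first type-$k$ unit of $A$ to $j$. All its units are released in $I$, no later than $t_k$. By Lemma 2(i) and (6), at least a fraction $1/\sigma$ of its units $l$ satisfy
$$D_l(\alpha_l^{t_k})\le r_j+\sigma^2(t_k-r_j+1)\le r_l+\sigma^2(t_k-r_l+1).\tag{7}$$
Mark these units. Since units of a type have equal size, the marked units have total size at least $w(A)/\sigma$.

Build a binary tree of integer intervals with root $I$. A node $[a,b]$ has pivot $p=\lfloor(a+b)/2\rfloor$, and its children are $[a,p-1]$ and $[p+1,b]$ when nonempty. The tree has $\ell$ nodes. The nodes at depth $i$ are disjoint and contain at most $\ell2^{-i}$ steps each. Assign each marked unit $l$ of type $k$ to the node that contains $[r_l,t_k]$ and whose pivot lies in $[r_l,t_k]$.

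Consider a node with first step $a$, pivot $p$, and $\ell'$ steps. Its assigned units are released by step $p$. Budgets only increase, so (7) gives
$$D_l(\alpha_l^p)\le D_l(\alpha_l^{t_k})\le a+\sigma^2\ell'.$$
By Lemma 1(i) at step $p$, their total size is at most $\sigma(\sigma^2W\ell'+2U)$.

A node with an assigned unit contains one of the at most $K$ steps $t_k$. With $q=\lfloor\log_2K\rfloor$, the values $\ell'$ of such nodes therefore sum to at most
$$\ell\sum_{i\ge0}\min\{1,K2^{-i}\}=\ell\,(q+1+K2^{-q})\le\ell\,(\log_2K+2).$$
The last inequality uses $2^x\le1+x$ on $[0,1]$. Summing over nodes and multiplying by $\sigma$ proves the lemma. ∎

**Lemma 4.** *At every step $b$, the deadline lane loads all waiting units with $\theta_j^b\le b$. Consequently, the service times of Algorithm 1 satisfy $u_j\le\theta_j$ and $\sum_jg_j(u_j)\le\Gamma G^*$.*

*Proof.* Fix $b$. Call step $t$ *full* if the deadline lane loads units with $\theta_j^t\le b$ of total size more than $Z$. At a step that is not full, it loads every urgent waiting unit with target at most $b$. A unit with $\theta_j^b\le b$ is urgent at $b$, so it suffices to show that step $b$ is not full.

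Otherwise, let $I=[t_0,b]$ be the maximal run of full steps ending at $b$, and let $\ell=b-t_0+1$. The units that make these steps full have total size more than $Z\ell$. Those released in $I$ are bounded by Lemma 3.

Any other such unit $j$ was waiting at step $t_0-1$, had target at most $b$, and was not loaded. That step was not full, so $j$ was not urgent. Hence $\varepsilon(t_0-1-r_j)<\ell$, that is, $r_j>a:=t_0-1-\ell/\varepsilon$. By (5), its window at step $t_0-1$ ends by
$$a+\sigma(b-a+1)\le a+3\sigma\ell/\varepsilon.$$
Lemma 1(i) bounds the total size of these units by $\sigma^2\ell(3W/\varepsilon+2U)$. The two bounds sum to $Z\ell$, a contradiction.

If $u_j>r_j$, then $j$ was not loaded at step $u_j-1$, so $\theta_j\ge\theta_j^{u_j-1}\ge u_j$. If $u_j=r_j$, then $u_j\le\theta_j$ trivially. Thus $g_j(u_j)\le\beta_j$, and Lemma 2(ii) applies. ∎

For convex costs, the deprivation lane removes the factor $\Gamma$. Its capacity does not depend on $K$.

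**Lemma 5.** *In the convex case, $\sum_jg_j(u_j)\le G^*$.*

*Proof.* See Appendix A.

### 4.4. Performance Guarantee

**Theorem 1.** *For every demand process, Algorithm 1 has the following guarantees. The implied constants are absolute.*

*(a) For convex deprivation functions, its expected cost is at most $\mathrm{OPT}+\mathcal R$, and its requests have size at most*
$$\big[(1+\varepsilon)^4\log_2K+O(\varepsilon^{-5}+v\varepsilon^{-2})\big]W.$$

*(b) For arbitrary nondecreasing deprivation functions, its expected cost is at most $(1+\Gamma)\mathrm{OPT}+\mathcal R$, and its requests have size at most*
$$\big[(1+\varepsilon)^4\log_2K+O(\varepsilon^{-1}+v)\big]W.$$

*Proof.* The size bounds follow from $U+Z+Y+2W$.

Take any policy admissible for $\mathrm{OPT}$. The stock vector available to it at time $t$ is determined at time $t-1$ and has size at most $U$. Its expected truncated cost for the arrivals in $(t-1,t]$ is therefore at least $E[M_t^*]$. Summing over all units gives
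$$E\sum_j\bar f_j(u_j)\le E\sum_j\bar f_j(u_j^*)+\mathcal R.\tag{8}$$

In the convex case, our cost equals our truncated cost plus $\sum_jg_j(u_j)$. The other policy pays at least its truncated cost plus $G^*$. Now (8) and Lemma 5 give (a).

In the general case, our cost is at most our truncated cost plus $\sum_jg_j(u_j)$. Both $G^*$ and the other policy's truncated cost are at most its total cost. Now (8) and Lemma 4 give (b). ∎

## 5. Worst-Case Evaluation

### 5.1. A Lower Bound for All Policies

**Theorem 2.** *Let $K$ be sufficiently large. For every integer $h\ge1$ and every $C\ge1$, there are $W$, $H$, sizes, exponential deprivation functions, and at most $K$ deterministic demand sequences with the following property. If an $h$-forecast policy with requests of size at most $sW$ has expected cost at most $C\cdot\mathrm{OPT}$ on each sequence, then*
$$s\ge\log_2K-2\log_2\log_2K-O(1).$$
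*This holds for every $v\ge0$, and the implied constant is absolute.*

*Proof.* See Appendix B.

Because the sequences are deterministic, the forecasts in Theorem 2 are perfect.

**Corollary 1.** *If $K\to\infty$ and $v=o(\log K)$, then*
$$s^*(K,v)=(1+o(1))\log_2K.$$
*For all $K\ge2$ and integers $v\ge0$, we have $s^*(K,v)=\Theta(\min\{K,\log K+v\})$. Moreover, $s^*(K,\infty)=K$.*

*Proof.* For the first claim, combine Theorem 2 with Theorem 1(a), letting $\varepsilon\to0$ slowly enough.

Next, $s^*(K,v)\le K$. Indeed, request $\lfloor W/w_k\rfloor$ units of every type $k$ in every period, store the surplus, and serve in order of arrival. The $n$-th service of each type is then no later than under any policy admissible for $\mathrm{OPT}$. By convexity, matching services to arrivals in order is cheapest.

The remaining claims follow from this bound, Theorem 1(a) with $\varepsilon=1$, Theorem 2, and (1). ∎

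**Remark 1 (Online Scheduling).** Neither theorem needs a unit to fit into one delivery. Consider preemptive single-machine scheduling with integer data, where jobs of a type share a size and a nondecreasing cost of flow time. Treat time slots as steps, with $W=1$ and $V=0$. Let the two backlog lanes perform up to $Z+1$ and $1$ units of work on unfinished jobs, and count work instead of loaded size in Lemma 4. The number of raises remains finite, and Lemmas 1–4 hold with the same proofs. The proof of Theorem 2 counts only volume. Hence, with $K$ job types, speed $(1+\varepsilon)\log_2K+O(1/\varepsilon)$ gives competitive ratio $O(\varepsilon^{-2})$, while for large $K$ speed $(1-\varepsilon)\log_2K$ gives no bounded ratio.

### 5.2. Benchmark Methods

Consider the rolling-horizon method of Zhang et al. (2023) with unit sizes, perfect one-period forecasts, and the following delivery as the fallback for unmet demand. It fills delivery $t$ with the outstanding units of largest score
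$$f_{k(j)}(t+1-a_j)-f_{k(j)}(t-a_j).$$
This solves each single-period problem exactly.

**Theorem 3.** *Let $1\le s<K$, with $W$ and $sW$ positive integers. For every $C$, there is a deterministic instance with unit sizes and exponential deprivation functions on which the rolling-horizon method with capacity $sW$ costs more than $C\cdot\mathrm{OPT}$, even for $v=0$.*

*Proof.* See Appendix C.

The sizes in Theorem 2 differ widely across types. For exponential costs, some such variation is necessary. With equal sizes, as in the experiments of Zhang et al. (2023), a simple priority rule needs only a constant multiple.

**Proposition 1.** *Suppose that all sizes are one, $W$ and $V$ are integers, and costs are exponential. Keep the forecast lane, and in each step load up to $4W+V$ waiting backlog units in decreasing order of $c_k$. This policy uses capacity $(5+2v)W$ and has expected cost at most $\mathrm{OPT}+\mathcal R$.*

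*Proof.* See Appendix D.

## 6. Discussion and Conclusion

### 6.1. Contributions

We have determined what knowledge of demand beyond the next delivery is worth in transportation capacity. With bounded storage, its worst-case value is a factor $(1+o(1))\log_2K$. This factor does not depend on the length of the response, the correlations in demand, or the steepness of the deprivation functions. The policy that attains it needs one single-period PRR solution per period and a polynomial amount of further computation.

### 6.2. Implications for Disaster Response Management Practices

Theorems 1 and 3 show that good single-period requests do not by themselves give a good response.

> **Design Principle (DP) 1:** Manage forecast demand and the backlog separately. Under Algorithm 1, forecast errors then add only their single-period regret to the guarantee.

Corollary 1 shows that the value of longer forecasts grows with the stock that can be held.

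> **DP 2:** Plan forecasting horizons together with storage. Long-range forecasts are worth more than a logarithmic capacity factor only if many deliveries can be stockpiled.

### 6.3. Limitations and Future Research

First, the sharp threshold is asymptotic. The additive constants in Theorem 1 are large, so for a few resource types the trivial multiple $K$ is smaller. The exact value of $s^*(K,v)$ for small $K$ remains open. Second, the lower bounds use widely separated importance scores and do not predict performance on a particular data set. Third, we distribute stock only at delivery times, whereas Zhang et al. (2023) also use leftover stock between deliveries. The two conventions give the same $\mathrm{OPT}$ when $v=0$. Finally, random capacities and reusable resources are outside our model.

## References

Angelopoulos S, Lucarelli G, Nguyen KT (2019) Primal–dual and dual-fitting analysis of online scheduling algorithms for generalized flow-time problems. *Algorithmica* 81(9):3391–3421.

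Bansal N, Pruhs K (2014) The geometry of scheduling. *SIAM J. Comput.* 43(5):1684–1698.

Bar-Noy A, Bar-Yehuda R, Freund A, Naor J, Schieber B (2001) A unified approach to approximating resource allocation and scheduling. *J. ACM* 48(5):1069–1090.

Cetin S, Chen Y, Goldberg DA (2025) Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chang Y, Song Y, Eksioglu B (2020) A stochastic lookahead approach for hurricane relief logistics operations planning under uncertainty. arXiv:2006.03218.

Chekuri C, Im S, Moseley B (2009) Minimizing maximum response time and delay factor in broadcast scheduling. arXiv:0906.2048.

Cheung M, Mestre J, Shmoys DB, Verschae J (2017) A primal-dual approximation algorithm for min-sum single-machine scheduling problems. *SIAM J. Discrete Math.* 31(2):825–838.

Chrobak M, Epstein L, Noga J, Sgall J, van Stee R, Tichý T, Vakhania N (2003) Preemptive scheduling in overloaded systems. *J. Comput. System Sci.* 67(1):183–197.

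Etesami SR (2022) An optimal control framework for online job scheduling with general cost functions. *Oper. Res.*, doi:10.1287/opre.2022.2321.

Holguín-Veras J, Pérez N, Jaller M, Van Wassenhove LN, Aros-Vera F (2013) On the appropriate objective function for post-disaster humanitarian logistics models. *J. Oper. Management* 31(5):262–280.

Im S, Moseley B, Pruhs K (2014) Online scheduling with general cost functions. *SIAM J. Comput.* 43(1):126–143.

Kalyanasundaram B, Pruhs K (2000) Speed is as powerful as clairvoyance. *J. ACM* 47(4):617–643.

Levi R, Roundy RO, Shmoys DB, Truong VA (2008) Approximation algorithms for capacitated stochastic inventory control models. *Oper. Res.* 56(5):1184–1199.

Siddig M, Song Y (2022) Multi-stage stochastic programming methods for adaptive disaster relief logistics planning. arXiv:2201.10678.

van Mieghem JA (1995) Dynamic scheduling with convex delay costs: The generalized $c\mu$ rule. *Ann. Appl. Probab.* 5(3):809–833.

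van Steenbergen R, van Heeswijk W, Mes M (2023) The stochastic dynamic post-disaster inventory allocation problem with trucks and UAVs. arXiv:2312.00140.

Zhang H, Zhao X, Fang X, Chen B (2023) Proactive resource request for disaster response: A deep learning-based optimization model. arXiv:2307.16661.

Zhang J, Jaillet P (2025) Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## Appendix A. Proof of Lemma 5

Let $\delta=1/(2\Gamma)$ and $\Lambda=\sigma(9W/(\delta\varepsilon)+2U)$, so that $Y=2\Lambda/\delta$. Let $\rho_t$ be the largest value of $g_j(t+1)/w_j$ among units still waiting after step $t$, with $\rho_t=0$ if there are none.

If $\rho_t>0$, the deprivation lane at step $t$ loads units $i$ of total size more than $Y$, each with $g_i(t+1)\ge w_i\rho_t$. The deadline lane did not load them, so Lemma 4 gives $\theta_i^t\ge t+1$ and hence $g_i(t+1)\le\beta_i$. Each unit is loaded once, so
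$$Y\sum_t\rho_t\le\sum_j\beta_j.\tag{9}$$

Call $j$ *costly* if $g_j(u_j)>\delta\beta_j$. For such a unit, $u_j>r_j$, and $d_j$ is finite because $g_j$ is convex and not identically zero. Put $n_j=d_j-r_j$. Since $u_j\le\theta_j$, we have $d_j-u_j\ge\varepsilon n_j/2>0$. By convexity, every increment of $g_j$ up to $u_j$ is at most
$$\frac{g_j(d_j)-g_j(u_j)}{d_j-u_j}\le\frac{2\beta_j}{\varepsilon n_j}.$$
It follows that $g_j(u_j-i)\ge g_j(u_j)/2>0$ for integers $0\le i\le\delta\varepsilon n_j/4$. In particular $u_j-i>r_j$, so $j$ is waiting after step $u_j-i-1$. Let $\lambda_j=g_j(u_j)/(2w_j)$. We have shown that $[r_j,d_j]$ contains at least $\delta\varepsilon n_j/4$ consecutive steps with $\rho_t\ge\lambda_j$.

Fix $\lambda>0$ and split $\{t:\rho_t\ge\lambda\}$ into maximal runs. Assign each costly unit with $\lambda_j\ge\lambda$ to the run containing the steps just found. If this run has $\ell$ steps, then $n_j\le4\ell/(\delta\varepsilon)$. The intervals $[r_j,d_j]$ of all units assigned to it therefore lie in one interval of length $9\ell/(\delta\varepsilon)$. So do their final windows, and Lemma 1(i) bounds their total size by $\Lambda\ell$. Thus
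$$w\{j\text{ costly}:\lambda_j\ge\lambda\}\le\Lambda\,\#\{t:\rho_t\ge\lambda\}.$$
Integrating over $\lambda$ and using (9),
$$\sum_{j\text{ costly}}g_j(u_j)\le2\Lambda\sum_t\rho_t\le\delta\sum_j\beta_j.$$
The other units cost at most $\delta\sum_j\beta_j$ by definition. By Lemma 2(ii), the total is at most $2\delta\Gamma G^*=G^*$. ∎

## Appendix B. Proof of Theorem 2

Let $q=\lceil\log_2K\rceil$ and $L=\lfloor K/(4q)\rfloor$. Take $K$ large enough that $L>q\ge3$.

### B.1. A Family of Intervals

**Lemma 6.** *There are at most $K$ intervals $[x_k,y_k]\subseteq[0,L]$, with integer endpoints $x_k<y_k$ and masses $\mu_k\in K^{-1}\mathbb Z_+$, such that:*

*(i) for any point $p$ and any $a<b$, the intervals that contain $p$ and lie in $[a,b]$ have total mass at most $b-a$;*

*(ii) the total mass satisfies $\mu\ge(1-2/q)L(\log_2(L/q)-2)-1$.*

*Proof.* On the real intervals $[x,y]\subseteq[0,L]$ of length at least $q$, place the measure
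$$\frac{1-2/q}{\ln2}\cdot\frac{dx\,dy}{y-x}.$$
Its total mass is
$$\frac{1-2/q}{\ln2}\int_q^L\frac{L-z}{z}\,dz\ge(1-2/q)L(\log_2(L/q)-2).$$

For each interval, let $\eta\in\{1,2,4,\dots\}$ satisfy $q\eta\le y-x<2q\eta$, and round both endpoints inward to multiples of $\eta$. The rounded interval has length more than $(q-2)\eta$. For each $\eta$, there are at most $L/\eta$ left endpoints and $2q$ lengths. Hence there are at most $4qL\le K$ rounded intervals. Give each the mass of its preimage, rounded down to a multiple of $1/K$. This loses mass at most one and proves (ii).

Suppose a rounded interval contains $p$ and lies in $[a,b]$. Every interval rounded to it contains $p$ and has $\eta\le(b-a)/(q-2)$. All these intervals lie in the enlargement of $[a,b]$ by $(b-a)/(q-2)$ on each side, which has length $(b-a)/(1-2/q)$. Let $p$ divide this enlargement into parts of lengths $P$ and $Q$. Then
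$$\int_0^P\!\!\int_0^Q\frac{dy\,dx}{x+y}=(P+Q)\ln(P+Q)-P\ln P-Q\ln Q\le(P+Q)\ln2.$$
Multiplying by $(1-2/q)/\ln2$ proves (i). ∎

### B.2. The Demand Sequences

Number the intervals so that $y_1\le y_2\le\cdots$, and use one resource type for each. Any remaining types have no demand. Let $H=hL$, $n_k=h(y_k-x_k)$, and $T=h(L+\lceil\mu\rceil)$. Choose integers $0=m_0<m_1<\cdots$ with
$$2^{m_k}-1\ge CK\mu\,2^{m_{k-1}T}.\tag{10}$$
Set
$$f_k(x)=2^{m_kx}-1,\qquad w_k=2^{m_k(n_k-1)},\qquad W=K\max_kw_k.$$
Every $w_k$ divides $W/K$.

In the *full sequence*, a batch of type $k$ with total size $h\mu_kW$ arrives at time $hx_k+1$. Call its units *on time* if they are served at times $hx_k+1,\dots,hy_k$. An on-time unit costs at most $1$ per unit of size. A late unit costs at least $2^{m_k}-1$ per unit of size.

*Sequence $k$* consists of the batches $i$ with $x_i\le y_k$. Among these, every batch $i\ge k$ has $y_k\in[x_i,y_i]$. Divide each batch into packages of size $W/K$, so that a delivery holds $K$ packages. By Lemma 6(i), these batches $i\ge k$ have at most $hK(b-a)$ packages whose on-time deliveries all lie in $ha+1,\dots,hb$. This is Hall's condition, so all of them can be served on time without storage. The batches $i<k$ can be served after time $hL$ and by time $T$. On sequence $k$, therefore,
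$$\mathrm{OPT}\le h\mu W\,2^{m_{k-1}T}.\tag{11}$$

Let $X_k\ge0$ be the size by which the policy's deliveries of type $k$ up to time $hy_k$ fall short of $h\mu_kW$. Its cost on sequence $k$ is at least $(2^{m_k}-1)X_k$. By (10) and (11), $E[X_k]\le hW/K$.

The batches omitted from sequence $k$ arrive after time $h(y_k+1)$. They appear in no forecast used for requests $1,\dots,hy_k$. These requests thus have the same law on sequence $k$ as on the full sequence. Hence $E[X_k]\le hW/K$ holds on the full sequence for every $k$.

Summing over $k$, the expected size delivered by time $hL$ is at least $hW(\mu-1)$. It is also at most $sWhL$. By Lemma 6(ii),
$$s\ge\frac{\mu-1}{L}\ge\log_2K-2\log_2\log_2K-O(1).\qquad∎$$

## Appendix C. Proof of Theorem 3

Choose an integer $N>K$ with $K(1-2/N)>s(1+2/N)$. For $k=1,\dots,K$, define
$$n_k=N^{K+1-k},\qquad\gamma_k=(k-1)(1-2/N),\qquad c_k=\lambda/n_k,$$
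where $\lambda\ge n_1$. Let $T_0=1$ and $T_k=T_{k-1}+n_k$. A batch of $sWn_k$ units of type $k$ arrives at the integer time $A_k=T_{k-1}-\gamma_kn_k$. For $k\ge2$ we have $\gamma_kn_k<n_{k-1}$, so $A_k>T_{k-2}$.

The logarithm of the score of type $k$ at delivery $t$ is $\ln(e^{c_k}-1)+c_k(t-A_k)$. At $t=T_k$ it is at least $\lambda(\gamma_k+1)$. The corresponding value for type $k+1$ is less than
$$c_{k+1}+\lambda\gamma_{k+1}\le\lambda(\gamma_k+1-1/N).$$
Since $c_{k+1}>c_k$, type $k$ also has the higher score at all earlier times. By induction, deliveries $T_{k-1},\dots,T_k-1$ carry exactly the batch of type $k$. The last unit waits $(\gamma_K+1)n_K-1$ periods, so it costs at least $e^{\lambda K(1-2/N)}-1$.

Now use capacity $W$ and always serve the outstanding type of highest index first. A unit of type $k$ waits at most $s\sum_{i\ge k}n_i\le s(1+2/N)n_k$ periods. Every unit then costs at most $e^{\lambda s(1+2/N)}$. The number of units does not depend on $\lambda$, so the cost ratio tends to infinity with $\lambda$. ∎

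## Appendix D. Proof of Proposition 1

By (8), it suffices to prove $\sum_jg_j(u_j)\le G^*$ with the convex definition of $g_j$. We compare the two backlogs at shifted times, in the manner of Im et al. (2014).

Order the types so that $c_1\ge\cdots\ge c_K$, and put $f_{K+1}=0$. Then $f_k=\sum_{i\ge k}(f_i-f_{i+1})$. Each difference is convex, nondecreasing, and zero at the origin, so it is a nonnegative mixture of functions $(x-y)^+$ with $y\ge0$. It is therefore enough to treat the set $P$ of backlog units of types $1,\dots,i$ under the common cost $(x-y)^+$. In that case
$$\sum_{j\in P}g_j(u_j)=\int N(\tau)\,d\tau,\qquad N(\tau)=\#\{j\in P:\max\{r_j,a_j+y\}\le\tau<u_j\}.$$
Define $N^*$ in the same way from the times $u_j^*$.

Suppose $N(\tau)>0$, and let $t=\lfloor\tau\rfloor$. Let $[t_0,t]$ be the maximal run of steps ending at $t$ after each of which a unit of $P$ is waiting. Let it have $\ell$ steps, and let $n$ units of $P$ be released in it. Each of its steps loads $4W+V$ of these units, so
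$$N(\tau)\le n-(4W+V)\ell.$$

A unit counted by $N(\tau)$ satisfies $t_0\le r_j<a_j+2<t+3-y$. Hence $y<\ell+2$. Put $\tau'=\tau+(y-1)^+$, so that $\lfloor\tau'\rfloor\le t+\ell+1$. All $n$ units have $r_j\le t$ and $a_j\le t-1$, and thus $\max\{r_j,a_j+y\}\le\tau'$. By (4), at most $W(2\ell+1)+U\le(4W+V)\ell$ of them have $u_j^*\le\tau'$.

Therefore $N^*(\tau+(y-1)^+)\ge N(\tau)$ for every $\tau$. Integrating over $\tau$ completes the proof. ∎
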